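# THE LIMITS OF m-VARIATE THRESHOLDING IN AN ARBITRARY ORTHONORMAL BASIS: CHIRPS AND SMOOTH EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator of a signal in Gaussian white noise is *m-variate* if it recovers each coefficient in an orthonormal basis from the empirical coefficient and $m-1$ further linear functionals of the data, all fixed in advance. We study the smallest worst-case risk when the basis, the functionals and the estimation rules are all optimised. For binary images with a periodic horizon of Hölder smoothness $\alpha\ge2$, observed at noise level $\varepsilon$, we prove that this risk has order
$$\max\{\varepsilon^{4/3}m^{-2/9},\ \varepsilon^{10/7}m^{-1/7},\ \varepsilon^{2\alpha/(\alpha+1)}\},$$
up to an arbitrarily small power of $\varepsilon$. Thus, for $\alpha>2$, the minimax rate requires polynomially many fixed functionals per coefficient in every orthonormal basis. If they are chosen sequentially, $O(\log\log(1/\varepsilon))$ functionals attain it up to a logarithm. For $n$ samples of a linear chirp and $m\le n$, the best mean-square error has order $(nm)^{-1/2}$, up to an arbitrarily small power of $n$. For chirps and fixed $m$, averaging keep-or-kill rules over any number of bases and shifts cannot beat the rate $n^{-1/2}$.

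**Key words and phrases:** Basis averaging, block thresholding, chirp, Fourier restriction, horizon model, minimax lower bound, side information.

## 1. Introduction

We wish to recover an element $f$ of a real Hilbert space $H$ from the observations
$$X(\psi)=\langle f,\psi\rangle+\varepsilon W(\psi),\qquad \psi\in H, \tag{1.1}$$
where $W$ is standard Gaussian white noise and $\varepsilon$ is known. The choice $H=\mathbb R^n$, $\varepsilon=\sigma$, gives equispaced regression with i.i.d. Gaussian errors. Following Donoho and Johnstone (1994), a common approach is to fix an orthonormal basis $(\varphi_i)$ and to estimate each $d_i=\langle f,\varphi_i\rangle$ from $Y_i=X(\varphi_i)$ alone.

Many methods let the estimate of $d_i$ consult other quantities. These may be neighbouring coefficients (Cai (1999), Hall, Kerkyacharian and Picard (1999)), a parent coefficient (Sendur and Selesnick (2002)), or both (Portilla, Strela, Wainwright and Simoncelli (2003)). Fryzlewicz (2007) isolated the general idea by pairing $Y_i$ with an *unspecified* Gaussian variable. His BITUP algorithm takes it to be a parent, and his BABTE algorithm takes it from a second basis and averages over the two bases. He left open how large the resulting reduction in risk can be, and whether it is optimal. He also found in simulations that a grandparent coefficient did not help, whereas choosing the second variable from the data helped considerably on the Doppler signal.

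Over a given Besov ball these questions concern only constants, since univariate rules already attain the minimax rate (Donoho and Johnstone (1998)). Under adaptation they concern logarithms (Cai (2008)). The stakes are higher for chirps and edges, whose coefficients are strongly dependent. Here the best known rates come from searching a large dictionary (Candès (2002), Donoho (1999), Dossal, Le Pennec and Mallat (2011)). One may ask whether a well-chosen fixed basis, with a few well-chosen auxiliary variables per coefficient, can replace that search.

In this paper we show that it cannot, for linear chirps and for horizons smoother than $C^2$, and we find the exact exponent of the gain from $m$ variables. The lower bounds hold for every orthonormal basis, every fixed choice of linear functionals and every measurable rule. The matching upper bounds lose an arbitrarily small power of $n$ or $\varepsilon$. They use knowledge of the class, and we make no claim about their computational cost.

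The closest earlier results concern univariate rules. For edges of smoothness $\alpha$, the minimax rate is $\varepsilon^{2\alpha/(\alpha+1)}$ (see Korostelev and Tsybakov (1993)), and curvelet thresholding nearly attains it when $\alpha=2$ (Candès and Donoho (2002, 2004)). The hypercube method of Donoho (2001) applies to all bases, but yields only the benchmark that also limits adaptive methods. Schäfer (2016) showed that a large family of curvelet-type systems cannot exploit smoothness beyond $C^2$. None of these results describes the dependence on $m$ when the basis is free. For that we prove a bilinear Fourier restriction inequality between one function and an orthonormal system.

Section 2 defines the estimators, and Section 3 gives a generic lower bound. Section 4 applies it to chirps and treats basis averaging. Section 5 contains the main result, on edges, and the comparison with data-driven auxiliary variables. The Appendix contains the proofs.

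## 2. Motivation and preliminaries

An *$m$-variate estimator* consists of:

- an orthonormal basis $(\varphi_i)$ of $H$;
- orthogonal projections $P_i$ of rank at most $m$, with $P_i\varphi_i=\varphi_i$;
- measurable rules $\hat d_i=g_i(P_iX)$.

Here $P_iX$ denotes the observations (1.1) for $\psi$ in the range of $P_i$. The basis and the projections are non-random, but may depend on the noise level and on the class $\mathcal F$ of signals. Put
$$R_m(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\ \sum_iE(\hat d_i-d_i)^2, \tag{2.1}$$
where the infimum is over all three ingredients. We write $R_\infty(\mathcal F)$ for the unrestricted minimax risk.

Block thresholding with blocks of length $m$ is $m$-variate, and BITUP with pre-set shifts is bivariate. The definition allows much more. An auxiliary variable may involve all the data, and $g_i$ may predict $d_i$ rather than shrink $Y_i$.

**Example.** Let $f=av$, with $v$ a known unit vector. The bivariate rule $\hat d_i=X(v)\langle v,\varphi_i\rangle$ has total risk $\varepsilon^2$ in every basis, however many coefficients of $v$ are non-zero. So a single auxiliary variable can be enormously useful, and lack of sparsity alone gives no lower bound. When $v$ is unknown, the same $P_i$ must serve all the signals in which $\varphi_i$ takes part. What matters is how much of these signals it can capture.

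We write $e(t)=\exp(2\pi\mathrm i t)$, and $A\lesssim B$ for $A\le CB$. Constants never depend on $n$, $\varepsilon$, $m$, the basis or the projections. They may depend on the fixed parameters $\sigma$, $\alpha$ and $\delta$.

## 3. A generic lower bound

Let $(f_0,f_1,v)$ be a random triple with $f_0,f_1\in\mathcal F$ and $v\in H$, and put $u=f_1-f_0$. For a given $m$-variate estimator, define
$$Q=E\sum_i\langle v,\varphi_i\rangle^2\|P_iu\|^2 .$$
When $v$ is the unit vector in the direction of $u$, this is the energy of $u$ visible to a typical coefficient of $u$.

**Proposition 3.1.** *Suppose that, almost surely, $\|u\|\le\tau$, $\|v\|\le1$ and $\langle u,v\rangle\ge\kappa\tau$, where $\kappa,\tau>0$. If $Q\le\kappa^2\varepsilon^2/4$, then the maximum risk of the estimator over $\mathcal F$ is at least $\kappa^2\tau^2/32$.*

The signals $f_0$ and $f_1$ may be very easy to distinguish from the full data. It is enough that most coefficients cannot distinguish them. The task in each application is to bound $Q$ uniformly over bases and projections.

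## 4. Signal class I: chirps

Take $H=\mathbb R^n$ with $n=2^J$, and fix $\varepsilon=\sigma>0$. Let $\mathcal C_n$ consist of the vectors
$$f_t=a\cos\{2\pi(\theta+bt+ct^2/n)\},\qquad t=1,\dots,n,$$
with $a,\theta\in[0,1]$, $b\in[1/8,1/4]$ and $c\in[0,1/16]$. The instantaneous frequency stays in $[1/8,3/8]$, so there is no aliasing. Risks should be divided by $n$ to obtain the usual mean-square error.

### 4.1. The best m-variate risk

Let $(b,c)$ be uniformly distributed on its range, and put $v_t=n^{-1/2}\cos\{2\pi(\theta+bt+ct^2/n)\}$. Given $(b,c)$, we choose $\theta\in\{0,1/4\}$ so that $\|v\|^2\ge1/2$.

**Proposition 4.1.** *For every unit vector $\varphi$ and every orthogonal projection $P$ of rank at most $m\le n$,*
$$E\langle v,\varphi\rangle^2\lesssim n^{-1},\qquad E\langle v,\varphi\rangle^2\|Pv\|^2\lesssim m^{1/2}n^{-3/2}.$$

**Theorem 4.1.** *For every $\delta>0$ and all $1\le m\le n$,*
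$$(n/m)^{1/2}\lesssim R_m(\mathcal C_n)\lesssim n^\delta(n/m)^{1/2}.$$
*In comparison, $R_\infty(\mathcal C_n)\lesssim\log n$.*

The upper bound uses square blocks of local cosine coefficients. Up to the factor $n^\delta$, no other basis or choice of functionals does better.

### 4.2. Basis averaging

An average over several bases is not $m$-variate in the sense of Section 2, and needs a separate argument. Consider
$$\hat f=\sum_ip_i\,w_i(P_iX)\,Y_i\,\varphi_i,\qquad 0\le w_i\le1. \tag{4.1}$$
Here $(\varphi_i)$ is any finite family of unit vectors, the fixed weights $p_i\ge0$ satisfy $\sum_ip_i\varphi_i\varphi_i^T=I$, and the $P_i$ are as before. With known $\sigma$ and pre-set shifts, this covers BABTE, BITUP and their translation-invariant versions, all with $m=2$.

**Theorem 4.2.** *Every estimator (4.1) satisfies*
$$\sup_{f\in\mathcal C_n}E\|\hat f-f\|^2\gtrsim n^{1/2}/m,$$
*with a constant independent of the number of terms.*

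We do not claim that the dependence on $m$ in this bound is sharp.

## 5. Signal class II: images with a smooth edge

Take $H=L^2(\mathbb T^2)$, where $\mathbb T=\mathbb R/\mathbb Z$. Fix $\alpha\ge2$ and put $r=\lceil\alpha\rceil-1$. Let $\Gamma_\alpha$ be the set of 1-periodic functions $\gamma$ with values in $[1/4,3/4]$ such that
$$|\gamma^{(r)}(x)-\gamma^{(r)}(x')|\le|x-x'|^{\alpha-r}.$$
The horizon class $\mathcal H_\alpha$ consists of the images $f_\gamma(x,y)=I\{y\le\gamma(x)\}$, $0\le y<1$, with $\gamma\in\Gamma_\alpha$.

### 5.1. The best m-variate risk

**Theorem 5.1.** *Let $\alpha\ge2$ and $\delta>0$, and put*
$$\rho=\max\{\varepsilon^{4/3}m^{-2/9},\ \varepsilon^{10/7}m^{-1/7},\ \varepsilon^{2\alpha/(\alpha+1)}\}.$$
*Then, for all $m\ge1$ and $0<\varepsilon<1/2$,*
$$\rho\lesssim R_m(\mathcal H_\alpha)\lesssim\varepsilon^{-\delta}\rho .$$
*The lower bound given by the third term also holds for $R_\infty(\mathcal H_\alpha)$.*

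The lower bound passes to every larger class of images. The basis used for the upper bound depends on $\varepsilon$, $m$, $\alpha$ and $\delta$. The first two terms of $\rho$ cross at $m=\varepsilon^{-6/5}$, and the second has a range of its own only when $\alpha>4$. Comparing exponents gives the following.

**Corollary 5.1.** *Let $m=\lceil\varepsilon^{-s}\rceil$ with $s\ge0$. Then $R_m(\mathcal H_\alpha)=\varepsilon^{o(1)}R_\infty(\mathcal H_\alpha)$ as $\varepsilon\to0$ if and only if*
$$s\ \ge\ \begin{cases}3(\alpha-2)/(\alpha+1),&2\le\alpha\le4,\\ (4\alpha-10)/(\alpha+1),&\alpha\ge4.\end{cases}$$

### 5.2. The origin of the exponents

We first give an informal count. To locate an edge to within $w$, one must observe it along a length $\ell=\varepsilon^2/w$. Suppose that the edge runs along a given cell of size $w^{1/2}\times w$, and cover its possible continuations by cells of the same size.

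There are $\ell w^{-1/2}$ columns, and $\ell^2/w$ possible heights in each. For a parabola the height determines the slope, while a cubic term leaves about $\ell^2w^{-1/2}$ possible slopes. This suggests
$$m\approx\ell^3w^{-3/2}+\ell^5w^{-2},$$
and solving for $w$ gives the first two terms of $\rho$.

The difficulty is to show that no other basis, however delocalised or oscillatory, improves on this count. For an integer $N\ge1$, let $H_N$ be the space of square-integrable complex functions $A(x,\eta)$, where $x\in[0,1]$ and $\eta\in\{N,\dots,2N-1\}$. For a polynomial $q$, put
$$SA(q)=\sum_\eta\int_0^1A(x,\eta)\,e\{\eta q(x)\}\,dx.$$

**Proposition 5.1.** *Let $q$ be a random cubic whose four coefficients are independent and uniform on $[-1,1]$. Let $A\in H_N$, and let $B_1,\dots,B_m\in H_M$ satisfy $\sum_j|\langle B,B_j\rangle|^2\le\|B\|^2$ for all $B\in H_M$. Then*
$$E\,|SA(q)|^2\sum_{j=1}^m|SB_j(q)|^2\ \lesssim\ \max\{(M/N)^{1/3},M/N\}\ \ell_*\,\|A\|^2,$$
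*where $\ell_*=\min(m^{1/3}N^{-1/2},\,m^{1/5}N^{-2/5})$ and the constant is absolute.*

Restriction inequalities for orthonormal systems were developed by Frank, Lewin, Lieb and Seiringer (2014) and Frank and Sabin (2017). Proposition 5.1 differs in treating a single function and a system jointly. Its proof uses the bilinear change of variables of Fefferman (1970) and the Whitney decomposition of Tao, Vargas and Vega (1998). The new step is the Hilbert–Schmidt bound (A.4).

### 5.3. Choosing the auxiliary variables from the data

Call an estimator *sequentially $m$-variate* if each $\hat d_i$ uses at most $m$ values $X(\psi)$, where each $\psi$ may depend on the values already read for that coefficient. The basis is still fixed, and no new noise is drawn.

**Theorem 5.2.** *For $\alpha\ge2$ and all small $\varepsilon$, there is a sequentially $m$-variate estimator in a Haar basis, with $m\lesssim\log\log(1/\varepsilon)$, whose maximum risk over $\mathcal H_\alpha$ is $O\{\varepsilon^{2\alpha/(\alpha+1)}\log(1/\varepsilon)\}$.*

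The proof uses coarse-to-fine localisation, an idea familiar from sequential design (Korostelev (1999)). Together with Corollary 5.1, it shows that for $\alpha>2$ a doubly logarithmic number of data-driven variables does the work of polynomially many fixed ones. This is a theoretical counterpart, in a different model, of the improvement from data-driven shifts reported by Fryzlewicz (2007).

## Appendix. Proofs

Fix a Schwartz function $\omega\ge0$, with $\omega\ge1$ on $[-1,1]$, whose Fourier transform vanishes outside $[-1,1]$.

In the upper bounds we may assume that $\varepsilon$ is small. Each uses an event
$$\Omega=\{|W(\psi)|\le\lambda\|\psi\|\text{ for all }\psi\in\mathcal T\},\qquad\lambda=C\{\log(1/\varepsilon)\}^{1/2},$$
where $\mathcal T$ is a non-random family of size polynomial in $1/\varepsilon$. In each case the second moment of the loss is bounded by a fixed power of $1/\varepsilon$. For large $C$, the union bound and the Cauchy–Schwarz inequality then show that $\Omega^c$ contributes $O(\varepsilon^2)$ to the risk. It therefore suffices to bound the loss on $\Omega$. For chirps, replace $1/\varepsilon$ by $n$ in this paragraph.

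**Proof of Proposition 3.1.** Let $G=\{i:\|P_iu\|\le\varepsilon\}$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\kappa\tau\le\Big(\sum_{i\in G}\langle u,\varphi_i\rangle^2\Big)^{1/2}+\tau\Big(\sum_{i\notin G}\langle v,\varphi_i\rangle^2\Big)^{1/2}.$$
The last sum has expectation at most $Q/\varepsilon^2\le\kappa^2/4$. Minkowski's inequality gives $E\sum_{i\in G}\langle u,\varphi_i\rangle^2\ge\kappa^2\tau^2/4$.

For $i\in G$, the densities $\pi_0,\pi_1$ of $P_iX$ under $f_0,f_1$ satisfy $\int\min(\pi_0,\pi_1)\ge2\Phi(-1/2)>1/2$, where $\Phi$ is the standard normal cdf. Hence the two risks of $\hat d_i$ sum to at least $\langle u,\varphi_i\rangle^2/4$. Summing over $G$ and averaging over the triple completes the proof. $\square$

**Proof of Proposition 4.1.** The law of $(b,c)$ is dominated by a constant multiple of the measure $db\,\omega(c)\,dc$ on $[0,1]\times\mathbb R$. All integrals below are with respect to this measure.

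Put $z_t=e(bt+ct^2/n)$ and $Z\varphi=\sum_t\varphi_tz_t$, so that $\langle v,\varphi\rangle^2\le|Z\varphi|^2/n$. Integration in $b$ gives the first bound.

Let $(\psi_j)$ be an orthonormal basis of the range of $P$, and put $L=(mn)^{1/2}$. Split
$$Z\varphi\,Z\psi_j=\sum_{t,s}\varphi_t\psi_{j,s}z_tz_s=U_j+V_j,$$
where $U_j$ contains the terms with $|t-s|\le L$. By Bessel's inequality,
$$\int\sum_j|U_j|^2\le\sum_s\int\Big|\sum_{t:\,|t-s|\le L}\varphi_tz_t\Big|^2\lesssim L .$$
The functions $z_tz_s$ and $z_{t'}z_{s'}$ are orthogonal unless $t+s=t'+s'$ and $|(t-s)^2-(t'-s')^2|\le2n$. If $|t-s|>L$, this leaves $O(n/L)$ pairs $(t',s')$. Schur's test gives $\int|V_j|^2\lesssim n/L$ for each $j$.

The total is $O(L+mn/L)=O(L)$. Dividing by $n^2$ gives the second bound. $\square$

**Proof of Theorem 4.1.** Apply Proposition 3.1 with $f_0=0$, $f_1=\tau v$ and $\kappa=1/2$. Proposition 4.1 gives $Q\lesssim\tau^2(m/n)^{1/2}$. We may therefore take $\tau^2$ to be a small multiple of $(n/m)^{1/2}$, and the lower bound follows.

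For the upper bound, let $L=2^{\lfloor J/2\rfloor}$ and assume $\delta<1/2$. There is a fixed smooth window $g$, supported in $[-1/2,3/2]$, such that the vectors
$$\varphi_{k,l}(t)=(2/L)^{1/2}g(x)\cos\{\pi(l+\tfrac12)x\},\qquad x=(t-\tfrac12)/L-k,$$
with $k\in\mathbb Z$ and $0\le l<L$, form an orthonormal basis of $\ell^2(\mathbb Z)$ (see Mallat (2009), Section 8.4). Periodisation gives an orthonormal basis of $\mathbb R^n$, with $0\le k<n/L$. Only the first and last values of $k$ wrap around.

For the other $k$, put $\nu_k=b+2c(kL+1/2)/n\in[1/8,3/8]$. The functions $g(x)e(cL^2x^2/n)$ have uniformly bounded derivatives of each order. Poisson summation therefore gives, for every $p$,
$$|d_{k,l}|\le C_pL^{1/2}(1+|l-2L\nu_k|)^{-p}.$$
In particular $|d_{k,l}|\le n^{-2}$ unless $|l-2L\nu_k|\le n^{\delta}$. Also, $2L\nu_k$ changes by at most $1/4$ when $k$ increases by one.

Partition the index array into squares of side $\lfloor m^{1/2}\rfloor$, truncated at the boundary. Including the blocks that wrap around, only $O\{n^\delta(n/m)^{1/2}\}$ blocks contain a coefficient larger than $n^{-2}$ in modulus.

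Let $P_B$ be the projection for block $B$, and let $\mathcal N\subset\mathcal C_n$ be an $n^{-1}$-net of polynomial size. Take $\mathcal T$ to consist of all differences of elements of $P_B\mathcal N$, for all $B$. Let $\hat h_B$ minimise $\|P_BX-h\|$ over $h\in P_B\mathcal N$, and let $h_B$ be the element nearest to $P_Bf$. On $\Omega$,
$$\|\hat h_B-h_B\|^2\le2\langle P_BX-h_B,\hat h_B-h_B\rangle\le2(n^{-1}+\sigma\lambda)\|\hat h_B-h_B\|,$$
so $\|\hat h_B-P_Bf\|\le3\sigma\lambda$.

Estimate $P_Bf$ by $\hat h_BI(\|\hat h_B\|>6\sigma\lambda)$. On $\Omega$, every block has loss $O(\log n)$, and blocks without a coefficient larger than $n^{-2}$ are set to zero. As $\delta$ is arbitrary, the upper bound follows. Using a single block gives the bound on $R_\infty$. $\square$

**Proof of Theorem 4.2.** By rescaling we may take $\sigma=1$, which changes only the constant bounding the amplitude. A two-point argument shows that every estimator has maximum risk bounded away from zero. We may thus assume $m\le n^{1/2}$.

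Suppose that the maximum risk is at most $R=c_0n^{1/2}/m$, with $c_0$ small. Put $g_i=w_iY_i$ and $s_i^2=E_0g_i^2$, where the subscript denotes the signal. Since $w_i^2\le w_i$,
$$\sum_ip_is_i^2\le E_0\langle\hat f,X\rangle\le(nR)^{1/2}.$$
As $\sum_ip_i=n$, it follows that $\sum_ip_is_i\le n^{1/2}(nR)^{1/4}$.

Put $\tau=8R^{1/2}$, $x_i=\tau\|P_iv\|$ and $\Delta_i=E_{\tau v}g_i-E_0g_i$. Both $0$ and $\tau v$ belong to the class, and the bias at each has norm at most $R^{1/2}$. Hence
$$\sum_ip_i\langle v,\varphi_i\rangle\Delta_i\ge\tau\|v\|^2-2R^{1/2}\ge\tau/4. \tag{A.1}$$
If $x_i\le1$, the chi-square bound gives $|\Delta_i|\le s_i\{\exp(x_i^2)-1\}^{1/2}\le2s_ix_i$. If $x_i>1$, then $|g_i|\le|Y_i|$ gives $|\Delta_i|\le x_i+2\le3x_i^3$.

Summing the bounds of Proposition 4.1 over a basis of the range of $P_i$ gives $E\|P_iv\|^2\lesssim m/n$ and $E\|P_iv\|^4\lesssim(m/n)^{3/2}$. By the Cauchy–Schwarz inequality and Proposition 4.1,
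$$E|\langle v,\varphi_i\rangle|\,\|P_iv\|\lesssim m^{1/2}n^{-1},\qquad E|\langle v,\varphi_i\rangle|\,\|P_iv\|^3\lesssim mn^{-3/2}.$$
Averaging (A.1) over $v$ and dividing by $\tau$, we obtain
$$1\lesssim(m^2R/n)^{1/4}+Rmn^{-1/2}\le c_0^{1/4}+c_0 .$$
This is false for small $c_0$. $\square$

**Proof of Proposition 5.1.** Write $q(t)=a+bt+ct^2+dt^3$. By periodicity in $a$, it suffices to integrate against
$$d\mu=da\ \omega(b)\omega(c)\omega(d)\,db\,dc\,dd,\qquad a\in[0,1].$$
Let $\xi$ be an integer combination of point masses. Then $\int e\{\xi(q)\}\,d\mu$ vanishes unless
$$\xi(1)=0\quad\text{and}\quad|\xi(t^j)|\le1,\quad j=1,2,3. \tag{A.2}$$
Under (A.2), $|\xi(p)|\le7$ for every monic polynomial $p$ of degree at most three with all its roots in $[0,1]$.

On expanding $|SA|^2$ and integrating in $(a,b)$ only, the surviving terms have $\eta=\eta'$ and $|x-x'|\le1/N$. Hence, uniformly in $(c,d)$,
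$$\iint|SA|^2\,\omega(b)\,da\,db\lesssim\|A\|^2/N. \tag{A.3}$$

*Step 1: the kernel for separated intervals.* Let $I,J\subset[0,1]$ be intervals of length $\ell\ge N^{-1/2}$, such that $\ell\le|x-y|\le4\ell$ on $I\times J$. Suppose that $A$ is supported in $x\in I$ and $\|A\|=1$. Put $F=|SA|^2$. For $y,y'\in J$ and $\theta,\theta'\in\{M,\dots,2M-1\}$, define
$$T(y,\theta,y',\theta')=\int F(q)\,e\{-\theta q(y)+\theta'q(y')\}\,d\mu .$$
We claim that
$$\|T\|_2^2\lesssim\min(N^{-3/2}\ell^{-1},\ N^{-2}\ell^{-3}). \tag{A.4}$$

Expanding $F$ produces the measures $\xi=\eta\delta_x-\eta'\delta_{x'}-\theta\delta_y+\theta'\delta_{y'}$, with $x,x'\in I$. Put
$$k=\theta-\theta',\qquad s=N|x-x'|,\qquad s'=M|y-y'|.$$
A term contributes only if (A.2) holds, and then $\eta-\eta'=k$. We draw three further consequences.

* For $p=(t-x)(t-x')$, we have $-\xi(p)=kp(y)+\theta'\{p(y)-p(y')\}$. On $J$, $|p|\ge\ell^2$ and $|p'|\le8\ell$. Thus $|k|\lesssim\ell^{-2}+s'/\ell$. By symmetry, $|k|\lesssim\ell^{-2}+s/\ell$.
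* For $p=t-y$, we have $\xi(p)=k(x-y)+\eta'(x-x')-\theta'(y-y')$. With the last bound on $k$, this gives $s'\lesssim\ell^{-1}+s$.
* For $p=(t-x)(t-x')(t-y')$, we have $\xi(p)=-\theta p(y)$, so $s'\le7\ell^{-2}$.

Fix a large constant $C_0$. In the region $s'<C_0/\ell$, the support of $T$ has measure
$$O\{M\cdot\ell^{-2}\cdot\ell\cdot(M\ell)^{-1}\}=O(\ell^{-2}),$$
where the four factors come from $\theta$, $k$, $y$ and $y'$. By (A.3), $|T|\lesssim1/N$. This region therefore contributes $O(N^{-2}\ell^{-2})$, which is within (A.4).

*Step 2: the remaining regions.* Consider $D\le s'<2D$, where $D$ is a dyadic multiple of $C_0/\ell$ with $C_0/\ell\le D\le7\ell^{-2}$. Here $|k|\lesssim D/\ell$. If $C_0$ is large enough, only terms with $s\ge c_1D$ contribute, for an absolute $c_1>0$. Thus $T$ is unchanged in this region if $F$ is replaced by $\tilde F$, the part of its expansion with $s\ge c_1D$.

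For either choice, take the $k$th Fourier coefficient in $a$ and multiply it by $\omega(b)\omega(c)$. Let $G_{k,d}$ be the Fourier transform of the result in $(b,c)$. With $\zeta_j=\theta y^j-\theta'y'^j$,
$$T=\int\omega(d)\,e(-d\zeta_3)\,G_{k,d}(\zeta_1,\zeta_2)\,dd,\qquad |T|^2\lesssim\int\omega(d)\,|G_{k,d}(\zeta_1,\zeta_2)|^2\,dd .$$
For fixed $(\theta,\theta')$, the map $(y,y')\mapsto(\zeta_1,\zeta_2)$ has Jacobian $2\theta\theta'|y-y'|\ge2MD$. It is at most two-to-one, since $\zeta_1^2-k\zeta_2=\theta\theta'(y-y')^2$ and the value of $y-y'$ then determines the point.

For fixed $k$ there are at most $M$ values of $\theta$. Moreover, $\zeta_1=ky+\theta'(y-y')$ lies in an interval $Z_k$ of length $O(D)$ that does not depend on $\theta$. The contribution of the region to $\|T\|_2^2$ is therefore at most a constant times
$$\frac1D\sum_{|k|\lesssim D/\ell}\ \sup_d\int_{Z_k}\int_{\mathbb R}|G_{k,d}|^2\,d\zeta_2\,d\zeta_1. \tag{A.5}$$

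We bound the double integral in two ways. With the choice $F$, Plancherel's theorem in $c$ and (A.3) give $\int|G_{k,d}|^2d\zeta_2\lesssim N^{-2}$. The double integral is then $O(D/N^2)$.

With the choice $\tilde F$, the $k$th Fourier coefficient is the sum over $\eta-\eta'=k$ of
$$\iint_{s\ge c_1D}A(x,\eta)\overline{A(x',\eta')}\,e\{b(\eta x-\eta'x')+c(\eta x^2-\eta'x'^2)+d(\eta x^3-\eta'x'^3)\}\,dx\,dx' .$$
Apply the same change of variables to $(x,x')$, and then Plancherel's theorem. This shows that the norm of the last expression in $L^2(db\,dc)$ is at most $C(ND)^{-1/2}\|A(\cdot,\eta)\|\,\|A(\cdot,\eta')\|$. Since $\sum_\eta\|A(\cdot,\eta)\|\,\|A(\cdot,\eta-k)\|\le1$, the double integral in (A.5) is $O\{1/(ND)\}$.

The region thus contributes $O[\ell^{-1}\min\{D/N^2,1/(ND)\}]$. Summing the minimum over all dyadic $D$ gives the first bound in (A.4). Summing $D/N^2$ over $D\le7\ell^{-2}$ gives the second.

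*Step 3: the system $(B_j)$.* Let superscripts denote restriction to an interval. The function $\sum_jB_j(y,\theta)\overline{B_j(y',\theta')}$ is the kernel of an operator of rank at most $m$ and norm at most one. Its $L^2$ norm is therefore at most $m^{1/2}$. For any $A$, any $I,J$ as in Step 1 and $\ell\ge\ell_*$, the Cauchy–Schwarz inequality and (A.4) give
$$\begin{aligned}\int|SA^I|^2\sum_j|SB_j^J|^2d\mu&\lesssim m^{1/2}\min(N^{-3/4}\ell^{-1/2},N^{-1}\ell^{-3/2})\|A^I\|^2\\&\le\ell_*(\ell_*/\ell)^{1/2}\|A^I\|^2.\end{aligned} \tag{A.6}$$
Here we used $\ell_*\ge N^{-1/2}$.

For arbitrary intervals of length $\ell$, the hypothesis on the $B_j$ gives $\sum_j|SB_j^J|^2\le M\ell$. By (A.3), the left side of (A.6) is then at most
$$C(M/N)\,\ell\,\|A^I\|^2. \tag{A.7}$$

*Step 4: summation.* Let $\ell_0$ be the smallest power of two that is at least $\min[1,\ell_*\max\{1,(N/M)^{2/3}\}]$. Decompose $[0,1]^2$ into dyadic squares $I\times J$ of two kinds:

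- $I$ and $J$ have length $\ell_0$ and are equal or adjacent;
- $I$ and $J$ have length $\ell\ge\ell_0$ and are neither equal nor adjacent, but have adjacent parents.

Squares of the second kind occur only if $\ell_0<1$, and they satisfy the conditions of (A.6).

Decompose the vector $(SA\cdot SB_j)_j$ accordingly. In the inner product in $L^2(\mu;\mathbb C^m)$ of two pieces of the same size $\ell$, condition (A.2) forces $\eta+\theta=\eta'+\theta'$. It also forces the barycentres $(\eta x+\theta y)/(\eta+\theta)$ of the two terms to differ by at most $1/N\le\ell$. Each piece is therefore orthogonal to all but boundedly many pieces of its size, and their squared norms add up to within a constant.

Use (A.7) for the first kind, (A.6) for the second, and the triangle inequality across sizes. The first kind contributes $O\{(M/N)\ell_0\|A\|^2\}$. The second, if present, contributes $O\{\ell_*(\ell_*/\ell_0)^{1/2}\|A\|^2\}$. By the choice of $\ell_0$, both are within the stated bound. $\square$

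**Proof of Theorem 5.1: lower bound.** The third term is classical. With $\ell=\varepsilon^{2/(\alpha+1)}$, add to the horizon $1/2$ any subset of $\lfloor1/\ell\rfloor$ disjoint smooth bumps of width $\ell$ and height a small multiple of $\ell^\alpha$. The images form an orthogonal hypercube with squared side of order $\varepsilon^2$. Applying the two-point bound in each coordinate gives $R_\infty\gtrsim\varepsilon^2/\ell$.

For the other terms, fix smooth functions $\chi_0,\chi_1$ with values in $[0,1]$ and compact support in $(0,1)$. Choose them so that $\chi_0=1$ on the support of $\chi_1$ and $\int\chi_1\ge1/2$. Let $q$ be a cubic with independent coefficients, uniform on $[-c_0,c_0]$, and put
$$\gamma_0=\tfrac12+\chi_0q,\qquad\gamma_1=\gamma_0+w\chi_1 .$$
For small $c_0$ and $w$, both curves belong to $\Gamma_\alpha$ and $|q'|\le1$ on $[0,1]$. The law of $q$ is dominated by a constant multiple of the law in Proposition 5.1.

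Measure $y$ from the level $1/2$. Then $u=f_{\gamma_1}-f_{\gamma_0}$ has the form
$$u(x,y)=\sum_{\eta\in\mathbb Z}h_\eta(x)\,e[\eta\{y-q(x)\}],\qquad|h_\eta|\le\min(w,1/|\eta|),$$
where $h_\eta$ does not depend on $q$. It is the indicator of a set of area between $w/2$ and $w$.

Put $N=\lfloor1/(100w)\rfloor$ and
$$v^0(x,y)=N^{-1/2}\sum_{\eta=N}^{2N-1}e[\eta\{y-q(x)\}].$$
Let $\Pi$ project onto the functions that have $y$-frequencies in $[N,2N)$ and are constant in $x$ on each of $\lceil1/w\rceil$ equal intervals. Its rank is $O(N^2)$. Set $v=\operatorname{Re}\Pi v^0$, so that $\|v\|\le1$.

If $u(x,y)=1$ and $x'$ lies in the same interval as $x$, then $|y-q(x')|\le2w$. Hence $v\ge N^{1/2}/2$ on the support of $u$, and $\langle u,v\rangle\gtrsim w^{1/2}$. The almost sure conditions of Proposition 3.1 thus hold with $\tau=w^{1/2}$ and an absolute $\kappa$.

Let $A_i\in H_N$ consist of the $y$-Fourier coefficients of $\Pi\varphi_i$. Then
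$$\langle v,\varphi_i\rangle^2\le N^{-1}|SA_i(q)|^2,\qquad\sum_i\|A_i\|^2=\operatorname{rank}\Pi\lesssim N^2 .$$
For dyadic $M\ge1$, let $u_M$ be the part of $u$ with $\eta\in[M,2M)$. Negative frequencies give complex conjugates, so $\|P_iu\|\le w+2\sum_M\|P_iu_M\|$.

Let $(\psi_j)$ be an orthonormal basis of the range of $P_i$, with $y$-Fourier coefficients $\psi_{j,\eta}(x)$. Then
$$\|P_iu_M\|^2=\min(w,1/M)^2\sum_j|SB_j(q)|^2,\qquad B_j(x,\eta)=\frac{\psi_{j,\eta}(x)\overline{h_\eta(x)}}{\min(w,1/M)} .$$
The $B_j$ are the images of an orthonormal system under a contraction, so Proposition 5.1 applies to them. By that proposition, (A.3) and Minkowski's inequality,
$$\big(E|SA_i|^2\|P_iu\|^2\big)^{1/2}\lesssim w\|A_i\|\Big[N^{-1/2}+\ell_*^{1/2}\sum_M\min\{(M/N)^{1/6},(N/M)^{1/2}\}\Big]\lesssim w\,\ell_*^{1/2}\|A_i\| .$$
Consequently
$$Q\lesssim Nw^2\ell_*\lesssim\min(m^{1/3}w^{3/2},\ m^{1/5}w^{7/5}).$$
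Take $w$ to be a small multiple of $\max(\varepsilon^{4/3}m^{-2/9},\varepsilon^{10/7}m^{-1/7})$. Then $Q\le\kappa^2\varepsilon^2/4$, and Proposition 3.1 gives $R_m\gtrsim w$. $\square$

**Proof of Theorem 5.1: upper bound.** Assume $\delta<1$, and put $w=\rho$, $\ell=\varepsilon^2/w$ and $\Lambda=\varepsilon^{-\delta}$. The definition of $\rho$ gives
$$\ell^\alpha\le w,\qquad\ell^3w^{-3/2}\le m,\qquad\ell^5w^{-2}\le m. \tag{A.8}$$
Let $\bar\gamma$ be the convolution of $\gamma$, at scale $\ell$, with a smooth compactly supported kernel that reproduces polynomials of degree $r$. Write $\bar\Gamma=\{\bar\gamma:\gamma\in\Gamma_\alpha\}$. These curves lie in a fixed Hölder ball of order $\alpha$ and take values in $(1/8,7/8)$. They satisfy
$$\|\bar\gamma-\gamma\|_\infty\lesssim w,\qquad\|\bar\gamma^{(k)}\|_\infty\le C_k\ell^{2-k}\quad(k\ge2). \tag{A.9}$$

*Step 1: a frame.* We use a variant of the band-limited curvelet and shearlet constructions (Candès and Donoho (2004), Guo and Labate (2007)).

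Let $\beta$ be real, smooth and even, supported in $1/2\le|\eta|\le2$, with $\sum_N\beta(\eta/N)^2=1$ for $|\eta|\ge1$. Here and below $N=1,2,4,\dots$. Let $\chi$ be real and smooth, supported in $[-1,1]$, with $\sum_{s\in\mathbb Z}\chi(t-s)^2=1$. At scale $N$, put $K=\lceil\max(N^{1/2},\Lambda/\ell)\rceil$.

An index $i$ consists of a scale $N$, an integer $s$, and a point $(x_i,y_i)$ of the grid with steps $1/(4K)$ and $1/(4N)$ in $\mathbb T^2$. Define
$$\phi_i(x,y)=(16KN)^{-1/2}\sum_{\xi,\eta\in\mathbb Z}\beta\Big(\frac\eta N\Big)\chi\Big(\frac{N\xi}{K\eta}-s\Big)e\{\xi(x-x_i)+\eta(y-y_i)\}.$$
These functions are real. The frequencies in one sum are distinct modulo $(4K,4N)$. By the discrete Parseval identity, the $\phi_i$ and the real trigonometric basis in $x$ together form a Parseval frame of $H$.

Put $z_i=-sK/N$ and $L_i(x)=y_i+z_i(x-x_i)$. Let $G$ be the Schwartz function with Fourier transform $\beta(\eta)\chi(\xi/\eta)$, and let $G_1$ be its Schwartz antiderivative in the second variable. By Poisson summation, $\phi_i$ is the periodisation of $\frac14(KN)^{1/2}G[K(x-x_i),N\{y-L_i(x)\}]$. Therefore $\langle f_g,\phi_i\rangle=\Psi_i(g)-\Psi_i(0)$, where
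$$\Psi_i(g)=(16KN)^{-1/2}\sum_{j\in\mathbb Z}\int G_1\big\{t,\ N(g+j-L_i)(x_i+t/K)\big\}\,dt. \tag{A.10}$$

Define
$$D_i(g)=N\operatorname{dist}\{g(x_i)-y_i,\mathbb Z\}+(N/K)|g'(x_i)-z_i|.$$
We claim that, for $g\in\bar\Gamma\cup\{0\}$ and every $p$,
$$|\Psi_i(g)|\le C_p(KN)^{-1/2}\{1+D_i(g)\}^{-p}. \tag{A.11}$$
Write the second argument in (A.10) as $a_0+a_1t+\varrho(t)$, with $\varrho(0)=\varrho'(0)=0$. By (A.9) and the choice of $K$, the derivatives of $\varrho$ of each order $k\ge2$ are uniformly bounded. Fourier inversion in the second variable turns the integral into
$$\iint V(t,\eta)\,e\{\eta(a_0+a_1t)\}\,dt\,d\eta,$$
where $V$ ranges over a bounded set of Schwartz functions supported in $1/2\le|\eta|\le2$. The integral in $t$, and all its derivatives in $\eta$, decay rapidly in $a_1$. Integration by parts in $\eta$ gives rapid decay in $a_0$ as well. Summing over $j$ proves (A.11).

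At each scale, and for $R\ge1$, only $O(KR^2)$ indices satisfy $D_i(g)\le R$. Taking $p$ large in (A.11), we obtain at each scale
$$\sum_{i:\,D_i(g)>\Lambda}\Psi_i(g)^2\lesssim\varepsilon^2. \tag{A.12}$$

*Step 2: an orthonormal basis.* Let $\mathcal I$ index the frame elements with $N\le1/(\Lambda w)$ and $|s|\le\varepsilon^{-3}$, together with the trigonometric functions of frequency at most $1/\ell$. This set has polynomial size.

The frame coefficients of $f_{\bar\gamma}$ outside $\mathcal I$ have energy $O(\Lambda w)$. For large $N$, this follows from the $O(1/|\eta|)$ decay of the $y$-Fourier coefficients. For large $s$ it follows from (A.12), and for the trigonometric functions from Jackson's inequality. The same holds for $f_\gamma$, since $\|f_\gamma-f_{\bar\gamma}\|^2\lesssim w$.

We now use a Naimark dilation. The Gram matrix $\mathbf G$ of $(\phi_i)_{i\in\mathcal I}$ satisfies $\mathbf G\le I$. Choose real functions $\phi_i'$, $i\in\mathcal I$, with Gram matrix $I-\mathbf G$ and with $y$-frequencies larger than $\varepsilon^{-4}$ in modulus. Then the functions $\varphi_i=\phi_i+\phi_i'$ are orthonormal. Complete them to a basis, and estimate all the added coefficients by zero.

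Since $\sum_i\langle f_\gamma,\phi_i'\rangle^2\lesssim\varepsilon^4$, the coefficients $d_i=\langle f_\gamma,\varphi_i\rangle$ satisfy
$$\|f_\gamma\|^2-\sum_{i\in\mathcal I}d_i^2\lesssim\Lambda w,\qquad\sum_{i\in\mathcal I}\big(d_i-\langle f_{\bar\gamma},\phi_i\rangle\big)^2\lesssim w. \tag{A.13}$$

*Step 3: coarse coefficients.* Include all $\varphi_i$, $i\in\mathcal I$, in $\mathcal T$. For the trigonometric functions, and for the scales with $N^{1/2}\le\Lambda/\ell$, use $\hat d_i=Y_iI(|Y_i|>2\lambda\varepsilon)$. On $\Omega$, its squared error is $O\{\min(\lambda^2\varepsilon^2,d_i^2)\}$.

There are $O(1/\ell)$ trigonometric functions. At each coarse scale, $O(\Lambda^3/\ell)$ indices have $D_i(\bar\gamma)\le\Lambda$ or $D_i(0)\le\Lambda$. By (A.12) and (A.13), the total loss on these coefficients is $O\{\Lambda^3\lambda^2w\log(1/\varepsilon)\}$.

*Step 4: auxiliary variables for fine coefficients.* Now let $\Lambda^2/\ell^2<N\le1/(\Lambda w)$, so that $K=\lceil N^{1/2}\rceil$. Put $I_i=[x_i-\ell,x_i+\ell]$, and call $g\in\bar\Gamma$ *incident* if $D_i(g)\le\Lambda$.

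On $I_i$, every curve in $\bar\Gamma$ is within $O(w)=o(1/N)$ of a polynomial of degree $r$ with bounded coefficients. The incident curves therefore have a $1/N$-net in the uniform norm on $I_i$ that has polynomial size and consists of incident curves.

For $g$ in this net, round its values at the points $t_j=x_i+j/K\in I_i$ to multiples of $1/N$. Let $g^\flat$ be the linear interpolant of the rounded values. Between the extreme grid points, every incident curve is within $C_1/N$ of some $g^\flat$. For each interval $J$ with endpoints on this grid, define
$$\psi_{g,J}(x,y)=I\{x\in J,\ |y-g^\flat(x)|\le(C_1+1)/N\}.$$
Include these functions in $\mathcal T$, and let $P_i$ project onto their span together with $\varphi_i$.

We check that $\operatorname{rank}P_i\le m$. Each $\psi_{g,J}$ is a sum of indicators of parallelograms, each determined by $j$, $g^\flat(t_j)$ and $g^\flat(t_{j+1})$. There are $O(\ell N^{1/2})$ values of $j$. Since $g$ is incident and $\ell N^{1/2}>\Lambda$, we have $g(t_j)=L_i(t_j)+O(\ell^2)$. This leaves $O(N\ell^2)$ values of $g^\flat(t_j)$.

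For $h=t_j-x_i\ne0$, the trapezoidal rule gives
$$g(t_j)-g(x_i)=\tfrac h2\{g'(x_i)+g'(t_j)\}+O(|h|^3+|h|^\alpha).$$
Here $|h|\ge1/K$ and $\ell^{\alpha-1}\le w/\ell\le N^{-1/2}$. Thus $g^\flat(t_j)$ determines $g'(t_j)$ to within $O(\Lambda N^{-1/2}+\ell^2)$. For $j=0$ this follows directly from incidence.

As $g(t_{j+1})=g(t_j)+g'(t_j)/K+O(1/N)$, there remain $O(\Lambda+\ell^2N^{1/2})$ values of $g^\flat(t_{j+1})$. By (A.8),
$$\operatorname{rank}P_i\lesssim\Lambda\ell^3N^{3/2}+\ell^5N^2\lesssim\Lambda^{-1/2}m,$$
which is at most $m$ for small $\varepsilon$. (For bounded $m$ there are no fine scales.)

*Step 5: estimation of fine coefficients.* We use a feasibility rule of the kind studied by Juditsky and Nemirovski (2020). Note that $\|\psi_{g,J}\|^2\lesssim\ell/N$ and $|\langle f_\gamma-f_{\bar\gamma},\psi_{g,J}\rangle|\lesssim\ell w=\varepsilon^2$. On $\Omega$, therefore,
$$|X(\psi)-\langle f_{\bar\gamma},\psi\rangle|\le C_2\lambda\varepsilon(\ell/N)^{1/2}\quad\text{for all }\psi=\psi_{g,J}. \tag{A.14}$$
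Call a curve *accepted* if it satisfies (A.14) in place of $\bar\gamma$, with $2C_2$ in place of $C_2$.

Fix a sequence of incident curves that is uniformly dense among them, and let $\hat g$ be its first accepted member. Set $\hat d_i=\Psi_i(\hat g)-\Psi_i(0)$, or $\hat d_i=-\Psi_i(0)$ if there is none. This is a measurable function of $P_iX$.

Work on $\Omega$. If no member is accepted, then $\bar\gamma$ is not incident. The error relative to $\langle f_{\bar\gamma},\phi_i\rangle$ is then $|\Psi_i(\bar\gamma)|$, and these errors are covered by (A.12).

Otherwise, put $\Delta=\sup_{I_i}|\hat g-\bar\gamma|$. On $I_i$, the difference $\hat g-\bar\gamma$ is within $O(w)$ of a polynomial of degree $r$. By Markov's inequality for polynomials, either $\Delta\lesssim w$, or the difference has constant sign and modulus at least $\Delta/2$ on an interval $J$ of length $\gtrsim\ell$. Since $\ell K\ge\Lambda$, we may take $J$ to have grid endpoints.

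In the second case, choose $g$ in the net with $|g^\flat-\hat g|\le C_1/N$. The support of $\psi_{g,J}$ contains the band of half-width $1/N$ about $\hat g$ over $J$. Hence
$$\ell\min(\Delta,1/N)\lesssim|\langle f_{\hat g}-f_{\bar\gamma},\psi_{g,J}\rangle|\lesssim\lambda\varepsilon(\ell/N)^{1/2}=\ell\lambda(w/N)^{1/2}.$$
Now $\lambda(w/N)^{1/2}\le\lambda\Lambda^{-1/2}/N=o(1/N)$. In both cases, therefore,
$$\Delta\lesssim\lambda(w/N)^{1/2}=o(1/N).$$

A difference quotient with step $1/K$ gives $|\hat g'(x_i)-\bar\gamma'(x_i)|\lesssim1/K$. Thus $D_i(\bar\gamma)\le2\Lambda$, which holds for only $O(K\Lambda^2)$ indices at this scale. For each of them, split the integral in (A.10) at $|t|=K\ell\ge\Lambda$. The rapid decay of $G_1$ and of its derivatives gives, for large $p$,
$$|\Psi_i(\hat g)-\Psi_i(\bar\gamma)|^2\lesssim(KN)^{-1}(N^2\Delta^2+\Lambda^{-p})\lesssim\lambda^2w/K .$$
Each fine scale therefore contributes $O(\Lambda^2\lambda^2w)$.

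Combining this with (A.13) and Step 3, the total risk is $O\{\Lambda^3w\log^2(1/\varepsilon)\}$. Replacing $\delta$ by $\delta/4$ completes the proof. $\square$

**Proof of Theorem 5.2.** Let $\ell$ be a power of two of order $\varepsilon^{2/(\alpha+1)}$, and put $w=\varepsilon^2/\ell$, which is of order $\ell^\alpha$. Use the Haar basis whose coarsest squares have side $\ell$. Each of its elements is supported in one strip $I\times\mathbb T$ with $|I|=\ell$. Let $L_0,\dots,L_r$ be the orthonormal Legendre polynomials on $I$, so that $|L_j|\lesssim\ell^{-1/2}$.

Suppose that a polynomial $p$ satisfies $|\gamma-p|\le\Delta$ on $I$, where $\Delta\ge w$. Read $X(\psi_j)$ for
$$\psi_j(x,y)=L_j(x)\,I\{x\in I,\ 0\le y<1,\ |y-p(x)|\le\Delta\},\qquad j=0,\dots,r.$$
Then $\|\psi_j\|^2\le2\Delta$ and
$$\langle f_\gamma,\psi_j\rangle=\int_IL_j\{\gamma-\max(p-\Delta,0)\}.$$
Adding back the known term gives estimates of the Legendre coefficients of $\gamma$. Round them to $\varepsilon^3\mathbb Z\cap[-1,1]$, and let $p^+$ be the resulting polynomial.

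We iterate this step with non-random values of $\Delta$. Because of the rounding, all functions that can be read then belong to a non-random family $\mathcal T$ of polynomial size. On $\Omega$,
$$\sup_I|\gamma-p^+|\lesssim\ell^\alpha+\lambda\varepsilon(\Delta/\ell)^{1/2}+\varepsilon^3\ell^{-1/2}.$$
The left side is thus at most $(\Delta_*\Delta)^{1/2}$, where $\Delta_*=C_3\lambda^2w<1$.

Start from $p=0$ and $\Delta=1$. After $k$ steps the bound is $\Delta_*^{1-2^{-k}}$, which is $O(\Delta_*)$ for $k=\lceil\log_2\log(1/w)\rceil$. Estimate each coefficient in the strip by the corresponding coefficient of $I\{y\le p(x)\}$, with $p$ the final polynomial. This uses $(r+1)k$ functionals per coefficient, and the total loss on $\Omega$ is $O(\Delta_*)$. $\square$

## References

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898-924.

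Cai, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* **99**, 421-436.

Candès, E. J. (2002). Multiscale chirplets and near-optimal recovery of chirps. Technical Report, Stanford University.

Candès, E. J. and Donoho, D. L. (2002). Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* **30**, 784-842.

Candès, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57**, 219-266.

Donoho, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27**, 859-897.

Donoho, D. L. (2001). Sparse components of images and optimal atomic decompositions. *Constr. Approx.* **17**, 353-382.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

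Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Dossal, C., Le Pennec, E. and Mallat, S. (2011). Bandlet image estimation with model selection. *Signal Process.* **91**, 2743-2753.

Fefferman, C. (1970). Inequalities for strongly singular convolution operators. *Acta Math.* **124**, 9-36.

Frank, R. L., Lewin, M., Lieb, E. H. and Seiringer, R. (2014). Strichartz inequality for orthonormal functions. *J. Eur. Math. Soc.* **16**, 1507-1526.

Frank, R. L. and Sabin, J. (2017). Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates. *Amer. J. Math.* **139**, 1649-1691.

Fryzlewicz, P. (2007). Bivariate hard thresholding in wavelet function estimation. *Statist. Sinica* **17**, 1457-1481.

Guo, K. and Labate, D. (2007). Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.* **39**, 298-318.

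Hall, P., Kerkyacharian, G. and Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9**, 33-50.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* **14**, 458-502.

Korostelev, A. P. (1999). On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.* **43**, 369-375.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

Mallat, S. (2009). *A Wavelet Tour of Signal Processing.* 3rd edition. Academic Press, Burlington.

Portilla, J., Strela, V., Wainwright, M. J. and Simoncelli, E. P. (2003). Image denoising using scale mixtures of Gaussians in the wavelet domain. *IEEE Trans. Image Process.* **12**, 1338-1351.

Schäfer, M. (2016). The role of α-scaling for cartoon approximation. arXiv:1612.01036.

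Sendur, L. and Selesnick, I. (2002). Bivariate shrinkage functions for wavelet-based denoising exploiting interscale dependency. *IEEE Trans. Signal Process.* **50**, 2744-2756.

Tao, T., Vargas, A. and Vega, L. (1998). A bilinear approach to the restriction and Kakeya conjectures. *J. Amer. Math. Soc.* **11**, 967-1000.
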